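# Exact curvature and sharp greedy guarantees for the control energy of node actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduction in average control energy obtained by actuating a set of nodes is not submodular. Guarantees for its greedy maximization therefore rely on the *submodularity ratio* and the *curvature*, each defined by exponentially many inequalities. We ask which of these inequalities hold in every stable network, when all nodes are candidates and the Lyapunov equation is regularized by $\epsilon I$. We show that the first marginal gain of a node is always its largest and the last is always its smallest. This gives the curvature in closed form, whereas the submodularity ratio is NP-hard to approximate. We then determine the worst-case performance of the greedy algorithm. For $k<n/2$ actuators on $n$ nodes, it attains a fraction $1/k+k/n+O(1/n)$ of the optimum. For networks of bounded stiffness and a prescribed $\epsilon$, the fraction is of exact order $1/k+k/n+1/\log(1/\epsilon)$.

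## I. Introduction

Actuators in a large network are often placed one at a time, each chosen to improve a function of the controllability Gramian as much as possible. For the rank and the log determinant, submodularity justifies this practice [2], [3]. The trace of the inverse Gramian, which measures average control energy, does not have diminishing returns, even for node actuators in an undirected network [4].

Summers and Kamgarpour [1] obtained guarantees for this metric by bounding its submodularity ratio [5] and curvature [6]. Related bounds are known in experimental design [6]–[8], and [10] treats structural controllability constraints. Recently, [9] gave a tight bound on the remaining risk of greedy design in terms of leverage scores, and [11] gave sharp results for coordinate measurements of Gaussian models with sign or dominance structure. The bounds that apply to Gramians use only their additivity in the actuators, and they degenerate as the initial Gramian becomes singular. For general set functions, neither parameter can be computed with polynomially many evaluations [12], and computing curvature is NP-hard even under subadditivity [13].

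The case studies of [1] use a special setting: every node is a candidate, and $\epsilon I$ is added *inside* the Lyapunov equation. The two parameters are estimated there by sampling their defining inequalities. We ask which of those inequalities are forced by this setting, whatever the network. Our results are as follows.

- The submodularity inequality holds in every network if it starts at the empty set or ends at the full set. Every other nontrivial instance can fail by an arbitrary factor.
- The curvature can be computed exactly from $n$ Lyapunov equations. The submodularity ratio is NP-hard to approximate.
- The greedy algorithm has a guarantee that depends on neither the dynamics nor $\epsilon$. For $k<n/2$ it is sharp to within $2/(n-1)$.
- For networks of bounded stiffness, the loss caused by small $\epsilon$ is logarithmic, and this order is sharp. The earlier bounds lose a power of $\epsilon$.

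Section II fixes notation and recalls a trace identity. Section III contains the results and their proofs. Section IV applies them to examples, and Section V concludes.

## II. Preliminaries

### A. Set functions and submodularity

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $f:2^V\to\mathbb R$ be strictly increasing with $f(\emptyset)=0$. Write $\rho_\Omega(S)=f(S\cup\Omega)-f(S)$, and identify $i$ with $\{i\}$.

**Definition 1** ([5], [6]). The *submodularity ratio* $\gamma$ and the *curvature* $\alpha$ of $f$ are given by
$$\gamma=\min_{S\cap\Omega=\emptyset,\ \Omega\neq\emptyset}\frac{\sum_{i\in\Omega}\rho_i(S)}{\rho_\Omega(S)},\qquad 1-\alpha=\min_{S\subseteq S',\ i\notin S'}\frac{\rho_i(S')}{\rho_i(S)}.$$
We denote the first quotient by $\gamma(S,\Omega)$.

Given a budget $1\le k\le n$, let $f^*=\max_{|S|\le k}f(S)$. The greedy algorithm starts from $\emptyset$ and adds, $k$ times, an element of largest marginal gain, breaking ties arbitrarily. Its output is $S_{greedy}$.

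**Theorem 1** ([6]). $f(S_{greedy})\ge\frac1\alpha(1-e^{-\alpha\gamma})f^*$.

### B. The Gramian-based energy metric

Let $A\in\mathbb R^{n\times n}$ be stable (Hurwitz). Actuating the nodes in $S$ gives the Gramian $W_S$, which solves $AW_S+W_SA^T+P_S=0$ with $P_S=\sum_{i\in S}e_ie_i^T$. As in [1, Sec. IV], fix $\epsilon>0$ and define $\bar W_S=W_S+\epsilon W_V\succ0$, so that
$$A\bar W_S+\bar W_SA^T+P_S+\epsilon I=0. \tag{1}$$
The energy and its reduction are
$$E(S)=\operatorname{tr}\bar W_S^{-1},\qquad f(S)=E(\emptyset)-E(S).$$
This is the normalization of [1, Cor. 1]. The energy needed to reach $e_i$ is
$$h_i(S)=e_i^T\bar W_S^{-1}e_i .$$
Each $h_i$ is positive and nonincreasing in $S$, and $E=\sum_ih_i$.

When $A+A^T\prec0$, we call $\kappa=\|A\|/\sigma$ the *stiffness* of the network, where $\sigma$ is the largest number with $A+A^T\preceq-2\sigma I$.

The following identity is classical.

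**Lemma 1.** If $W\succ0$ and $AW+WA^T+Z=0$, then $\operatorname{tr}(ZW^{-1})=-2\operatorname{tr}A$.

*Proof.* Multiply the equation by $W^{-1}$ and take the trace. ∎

## III. Performance guarantees for node actuators

### A. Curvature

**Proposition 1.** For every stable $A$ and every $\epsilon>0$:

(a) $\rho_i(V\setminus i)\le\rho_i(S)\le\rho_i(\emptyset)$ whenever $i\notin S$;

(b) $\gamma(S,\Omega)\ge1$ whenever $S=\emptyset$ or $S\cup\Omega=V$.

*Proof.* Lemma 1 applied to (1) gives
$$\epsilon E(S)+\sum_{i\in S}h_i(S)=(1+\epsilon)E(S)-\sum_{i\notin S}h_i(S)=-2\operatorname{tr}A .$$
The right-hand side does not depend on $S$. Comparing with $S=\emptyset$ and with $S=V$ yields two representations:
$$f(S)=\frac1\epsilon\sum_{i\in S}h_i(S),\qquad f(V)-f(S)=\frac1{1+\epsilon}\sum_{i\notin S}h_i(S). \tag{2}$$
Let $S$ and $\Omega$ be disjoint, and put $d_i=h_i(S)-h_i(S\cup\Omega)\ge0$. By (2),
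$$\epsilon\rho_\Omega(S)=\sum_{i\in\Omega}h_i(S\cup\Omega)-\sum_{i\in S}d_i,\qquad
(1+\epsilon)\rho_\Omega(S)=\sum_{i\in\Omega}h_i(S)+\sum_{i\notin S\cup\Omega}d_i .$$
Hence
$$\frac1{1+\epsilon}\sum_{i\in\Omega}h_i(S)\ \le\ \rho_\Omega(S)\ \le\ \frac1\epsilon\sum_{i\in\Omega}h_i(S\cup\Omega), \tag{3}$$
with equality on the left if $S\cup\Omega=V$ and on the right if $S=\emptyset$. Taking $\Omega=\{i\}$ gives
$$\rho_i(V\setminus i)=\frac{h_i(V\setminus i)}{1+\epsilon}\le\frac{h_i(S)}{1+\epsilon}\le\rho_i(S)\le\frac{h_i(S\cup i)}{\epsilon}\le\frac{h_i(i)}\epsilon=\rho_i(\emptyset),$$
which is (a). For (b), the equality cases of (3) give
$$\rho_\Omega(\emptyset)=\sum_{i\in\Omega}\frac{h_i(\Omega)}\epsilon\le\sum_{i\in\Omega}\rho_i(\emptyset),\qquad
\rho_{V\setminus S}(S)=\sum_{i\notin S}\frac{h_i(S)}{1+\epsilon}\le\sum_{i\notin S}\rho_i(S).\qquad∎$$

**Corollary 1.** The curvature of $f$ is
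$$\alpha=1-\frac{\epsilon}{1+\epsilon}\,\min_{i\in V}\frac{(\bar W_{V\setminus i}^{-1})_{ii}}{(\bar W_{i}^{-1})_{ii}}. \tag{4}$$
It can be computed from $n$ Lyapunov equations and $2n$ linear systems. Moreover, $\gamma\ge1-\alpha$.

*Proof.* By Proposition 1(a), for each $i$ the minimum defining $1-\alpha$ is attained at $S=\emptyset$ and $S'=V\setminus i$. This gives (4). All Gramians in (4) are linear combinations of $W_1,\dots,W_n$. Adding the elements of $\Omega$ one at a time, we also obtain
$$(1-\alpha)\rho_\Omega(S)\le(1-\alpha)\sum_{i\in\Omega}\rho_i(\emptyset)\le\sum_{i\in\Omega}\rho_i(S).\qquad∎$$

**Remark.** Formula (4) says that $\alpha$ equals the total curvature of Conforti and Cornuéjols [14], as it would for a submodular function. The first representation in (2) is a cross-monotonic cost-sharing scheme in the sense of [15]. The second uses the fact that every unactuated node is a candidate.

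### B. Submodularity ratio

We next show that Proposition 1(b) lists all nontrivial pairs for which the submodularity inequality is guaranteed. We embed a planar problem in an undirected network by separating time scales, an idea due to Olshevsky [4].

**Lemma 2.** Let $Y\in\mathbb R^{n\times2}$ have rank two and rows $y_i^T$, and let $\Pi$ be the orthogonal projector onto its range. Put
$$N=\epsilon Y^TY,\qquad Z_S=N+\sum_{i\in S}y_iy_i^T,\qquad g(S)=\operatorname{tr}(NZ_S^{-1}).$$
If $A=-\frac12\Pi-\frac{\delta^2}2(I-\Pi)$ with $0<\delta\le\frac14$, then $|\epsilon E(S)-g(S)|\le5n\delta$ for all $S$.

*Proof.* In an orthonormal basis adapted to $\Pi$, let $M_{11},M_{12},M_{22}$ be the blocks of $P_S+\epsilon I$. Then $\epsilon\operatorname{tr}M_{11}^{-1}=g(S)$, and (1) gives
$$\bar W_S=D+\frac{2\delta}{1+\delta^2}\,O,\qquad D=\begin{bmatrix}M_{11}&0\\0&\delta^{-2}M_{22}\end{bmatrix},\quad O=\frac1\delta\begin{bmatrix}0&M_{12}\\M_{12}^T&0\end{bmatrix}.$$
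Since $D\pm O\succeq0$, we have $(1-2\delta)D\preceq\bar W_S\preceq(1+2\delta)D$. Therefore
$$\epsilon\,|E(S)-\operatorname{tr}D^{-1}|\le4\delta\epsilon\operatorname{tr}D^{-1}\le4n\delta .$$
Finally, $0\le\epsilon\operatorname{tr}D^{-1}-g(S)\le n\delta^2$. ∎

**Proposition 2.**

(a) Let $S,\Omega$ be disjoint, with $S\neq\emptyset$, $|\Omega|\ge2$ and $S\cup\Omega\neq V$. The infimum of $\gamma(S,\Omega)$ over symmetric stable $A$ and $\epsilon>0$ is zero.

(b) For each fixed $r$, it is NP-hard to approximate $\gamma$ within a factor $2^{n^r}$, given a rational symmetric stable $A$ and a rational $\epsilon$ in binary.

*Proof.* Let $c_1,\dots,c_m$ be integers. Deciding whether a nonempty subfamily sums to zero is NP-complete, being a form of Subset Sum [16]. For a large integer $T$, take $n=m+3$, $\epsilon=T^{-4}$ and
$$y_i=(T,c_i)\ \ (1\le i\le m),\qquad y_\pm=(T^2,\pm1),\qquad y_*=(0,T^2).$$
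As $T\to\infty$, $N\to\operatorname{diag}(2,1)$. We first study the function $-g$ of Lemma 2, whose submodularity ratio we denote by $\gamma_g$.

*Step 1: zero sums.* Let $\emptyset\ne S\subseteq\{1,\dots,m\}$, and put $s=\sum_{S}c_i$ and $q=\sum_Sc_i^2$. Inverting the $2\times2$ matrices gives
$$g(S)\to\frac1{1+q-s^2/|S|},\qquad g(S\cup\pm)\to\frac1{1+q},\qquad g(S\cup\{+,-\})\to\frac1{3+q}. \tag{5}$$
If $s=0$, then $\gamma_g(S,\{+,-\})\to0$.

For (a), take $m=1$ and $c_1=0$, choose $T$ large, and then choose $\delta$ small in Lemma 2. Place node $1$ in $S$, the nodes $\pm$ in $\Omega$, and node $*$ outside both. Make any further nodes isolated. They add a modular term to $f$, which vanishes as their decay rates tend to zero. This proves (a).

*Step 2: no zero sum.* For $j\notin S$, put $\ell=y_j^TZ_S^{-1}y_j$. The Sherman–Morrison formula gives
$$\Delta_j:=g(S)-g(S\cup j)=\frac{y_j^TZ_S^{-1}NZ_S^{-1}y_j}{1+\ell}>0. \tag{6}$$
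Suppose that no nonempty subfamily sums to zero. We claim that, for every $S$ and $j\notin S$, at least one of $\ell$ and $g(S)/\Delta_j$ stays bounded as $T\to\infty$. Both are rational functions of $T$, and $g\le2$. Let $z_{11},z_{12},z_{22}$ be the entries of $Z_S$. There are five cases.

1. If $*\in S$, then $z_{22}\sim2T^4$ and $z_{11}=O(T^4)$. Also $z_{12}^2=O(z_{11})$, because $Z_S-y_*y_*^T\succeq0$ has a bounded $(2,2)$ entry. Thus $g(S)=\Theta(1/z_{11})$, and likewise for $S\cup j$. Moreover $\ell=(1+o(1))y_{j,1}^2/z_{11}+o(1)$. If $\ell\to\infty$, it follows that $g(S\cup j)/g(S)\to0$.
2. If $j=*$, then $(Z_S^{-1})_{22}\ge1/z_{22}$ is bounded away from zero, while $(Z_{S\cup j}^{-1})_{22}\le T^{-4}$. Since $Z_S^{-1}\succeq Z_{S\cup j}^{-1}$, the gain $\Delta_j$ is bounded away from zero.
3. If $S=\emptyset$, then $\Delta_j=\ell/(1+\ell)$, and the claim follows.
4. If $\emptyset\ne S\subseteq\{1,\dots,m\}$ and $j=\pm$, then $\Delta_j$ has a positive limit by (5), since $s\ne0$.
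5. In all remaining cases, some $i\in S$ satisfies $y_j=\lambda y_i+O(1)$ with $0\le\lambda\le1$. Since $Z_S\succeq N+y_iy_i^T$, the quantity $\ell$ is bounded.

*Step 3: the gap.* Let $K=2+m+\sum|c_i|$. Each of $\ell$, $g(S)/\Delta_j$ and $T\gamma_g(S,\{+,-\})$ is a quotient of integer polynomials in $T$. Their degrees are bounded by an absolute constant, and their coefficients by $K^{O(1)}$. Comparing leading terms gives an absolute integer $p$ such that any of these quotients that is bounded at infinity is at most $K^p$ for all $T\ge K^p$.

If a zero sum exists, Step 1 therefore gives $\gamma_g\le K^p/T$.

Otherwise, fix disjoint $S$ and $\Omega$. If some $j\in\Omega$ has $\Delta_j\ge K^{-p}g(S)$, then $\gamma_g(S,\Omega)\ge K^{-p}$. If not, Step 2 gives $\ell\le K^p$ for all $j\in\Omega$. Convexity of $Z\mapsto\operatorname{tr}(NZ^{-1})$ and (6) then give
$$g(S)-g(S\cup\Omega)\le\sum_{j\in\Omega}y_j^TZ_S^{-1}NZ_S^{-1}y_j\le(1+K^p)\sum_{j\in\Omega}\Delta_j .$$
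So $\gamma_g\ge1/(1+K^p)$.

An integer $T$ of polynomial bit length separates the two cases by a factor exceeding $4\cdot 2^{2n^r}$. All gains $\Delta_j$ are positive rationals, bounded below by $(KT)^{-O(1)}$. We can therefore choose a rational $\delta$ of polynomial bit length such that $10n\delta$ is less than a third of each gain. By Lemma 2, $\gamma$ is then within a factor two of $\gamma_g$. The matrix $A$ is rational and computable in polynomial time, which proves (b). ∎

### C. Guarantees for the greedy algorithm

Proposition 1 allows us to bypass $\gamma$. Define
$$\beta_{n,k}=1-\Big(1-\frac1k\Big)\frac{n-k}{n-1}=\frac{n/k+k-2}{n-1}\ \ge\ \max\Big\{\frac1k,\frac kn\Big\}.$$

**Proposition 3.** For every stable $A$ and every $\epsilon>0$,
$$f(S_{greedy})\ge\max\Big\{\beta_{n,k},\ 1-\alpha+\frac\alpha k\Big\}f^*. \tag{7}$$
If $A$ has stiffness $\kappa$ and $\epsilon<1$, then every set $S$ of size $k$, including $S_{greedy}$, satisfies
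$$f(S)\ge\frac{f^*}{\kappa\,(4+\kappa\log(1/\epsilon))}. \tag{8}$$

*Proof.* Let $S_t$ be the greedy set after $t$ steps, and let $w_1\ge\dots\ge w_n$ be the sorted values $\rho_i(\emptyset)$. Proposition 1(b) with $S=\emptyset$ gives $f^*\le w_1+\dots+w_k$. In particular, $f(S_1)=w_1\ge f^*/k$.

Proposition 1(b) with $\Omega=V\setminus S_t$ shows that step $t+1$ gains at least $(f(V)-f(S_t))/(n-t)$. Multiplying over the steps,
$$f(V)-f(S_k)\le\frac{n-k}{n-1}\big(f(V)-f(S_1)\big).$$
Since $f(V)\ge f^*$,
$$f(S_k)\ge\frac{k-1}{n-1}f(V)+\frac{n-k}{n-1}f(S_1)\ge\beta_{n,k}f^*.$$
At step $t$, one of the $t$ best single nodes is still available, so the gain is at least $(1-\alpha)w_t$. Thus $f(S_k)\ge\alpha w_1+(1-\alpha)\sum_{t\le k}w_t$, which completes the proof of (7).

For (8), put $a=\|A\|$. The bounds $e^{-at}\|x\|\le\|e^{A^Tt}x\|\le e^{-\sigma t}\|x\|$ give
$$\frac1{2a}I\preceq W_V\preceq\frac1{2\sigma}I .$$
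Hence $h_i(S)\ge h_i(V)\ge\sigma$, and $\epsilon f(S)\ge k\sigma$ by (2).

To bound $f^*$ we use Smith's series [17]. Let $R=(aI-A)^{-1}$ and $\Phi=(aI+A)R$. Expanding $\|(aI\pm A)x\|^2$ shows that
$$\|\Phi\|^2\le\frac{a-\sigma}{a+\sigma}\le e^{-2/\kappa}.$$
The Lyapunov equation for $W_i$ is equivalent to $W_i=\Phi W_i\Phi^T+2aRe_ie_i^TR^T$. So $W_i=\sum_{j\ge0}v_jv_j^T$ with $v_j=\sqrt{2a}\,\Phi^jRe_i$. Because $I+\Phi=2aR$,
$$e_i=\sqrt{2a}\sum_{j<m}(-1)^jv_j+(-\Phi)^me_i .$$
This expresses $e_i$ as $Mu$, where $M=[v_0,\dots,v_{m-1},\sqrt{\epsilon/(2a)}\,I]$ satisfies $MM^T\preceq\bar W_i$. Therefore
$$h_i(i)\le\|u\|^2\le2am+\frac{2a}\epsilon e^{-2m/\kappa}.$$
With $m=\lceil\frac\kappa2\log(1/\epsilon)\rceil$, this is at most $a(4+\kappa\log(1/\epsilon))$. By (2), $\epsilon f^*\le k\max_ih_i(i)$, and (8) follows. ∎

**Remark.** The bounds in [1] have the form $\gamma\ge\gamma^l$ and $\alpha\le1-\gamma^l$. For any such pair, Theorem 1 certifies a fraction of at most $\gamma^l\le1-\alpha$, so (7) is always at least as strong. The value of $\gamma^l$ in [1, Prop. 2] is $O(\epsilon^2)$ as soon as one node fails to control the network alone. Bounds of the leverage type $\gamma\ge1/(1+\ell_{\max})$ [8] give at most $n\epsilon$ here, since $\ell_{\max}=\max_i\lambda_{\max}(\bar W_\emptyset^{-1}W_i)\ge1/(n\epsilon)$.

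### D. Sharpness of the guarantees

To construct difficult networks, we show that $\epsilon f/2$ approximately counts the modes actuated above the level $\sqrt\epsilon$, weighted by their decay rates.

**Lemma 3.** Let $A$ be diagonalizable, with distinct eigenvalues $-\mu_l\le-1$, possibly of higher multiplicity. Let $Q_l$ be an orthonormal basis matrix of the $l$th left eigenspace, and let $c>0$ be the smallest eigenvalue of the Cauchy matrix $C=[1/(\mu_l+\mu_{l'})]$. Fix $S$ and $\theta\in(0,1)$. Suppose that $r_l$ singular values of $P_SQ_l$ are at least $\sqrt\epsilon/\theta$ and the others are at most $\theta\sqrt\epsilon$. Then $F(S)=\sum_l\mu_lr_l$ satisfies
$$\Big|\frac\epsilon2f(S)-F(S)\Big|\le\frac{n^2\theta}{c^2}.$$

*Proof.* Rotate each $Q_l$ so that the columns of $P_SQ_l$ are orthogonal, with norms $s_p$. Divide column $p$ of $Q_l$ by $\sqrt{s_p^2+\epsilon}$, and collect all columns in an invertible matrix $Y$. Let $\mu(p)$ be the rate of column $p$, and let $J$ index the large singular values. Put
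$$P=Y^TP_SY,\qquad N=\epsilon Y^TY,\qquad Z=P+N,\qquad X=Y^T\bar W_SY.$$
By (1), $X_{pq}=Z_{pq}/(\mu(p)+\mu(q))$. By (2), $\epsilon f(S)=\operatorname{tr}(PX^{-1})$. The diagonal blocks of $Z$ belonging to the eigenspaces are identity matrices. The Schur product theorem and $C\succeq cI$ therefore give $X\succeq cI$.

Let $Z'$ agree with $Z$ on $J\times J$ and vanish elsewhere. Let $X'\succeq cI$ be obtained from $X$ by zeroing the entries between $J$ and its complement. Lemma 1, applied to the block $J\times J$, gives $\operatorname{tr}(Z'X'^{-1})=2F(S)$.

The matrices $P$ and $N$ are positive semidefinite with diagonal entries at most one. Moreover, $P_{pp}\le\theta^2$ for $p\notin J$, and $N_{pp}\le\theta^2$ for $p\in J$. So all entries of $P-Z'$ and of $X-X'$ have modulus at most $\theta$. Consequently,
$$|\epsilon f(S)-2F(S)|\le|\operatorname{tr}((P-Z')X^{-1})|+|\operatorname{tr}(Z'(X^{-1}-X'^{-1}))|\le\frac{n^2\theta}c+\frac{n^2\theta}{c^2}.$$
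The claim follows since $c\le1$. ∎

**Proposition 4.**

(a) If $n>2k$, the infimum of $f(S_{greedy})/f^*$ over stable $A$ and $\epsilon>0$ lies in $[\beta_{n,k},\ \beta_{n,k}+\frac2{n-1})$.

(b) Fix $\kappa_0\ge3$. For all $k\le n$ and $\epsilon\le\frac12$, the infimum over networks of stiffness at most $\kappa_0$ is
$$\Theta\Big(\frac1k+\frac kn+\frac1{\log(1/\epsilon)}\Big),$$
with constants depending only on $\kappa_0$.

*Proof.* The lower bounds follow from Proposition 3. Both upper bounds use the following network.

*Construction.* There is one *decoy* node $0$, and there are $p$ *hubs* $1,\dots,p$. The other nodes are *sinks* $(l,j)$, with $1\le l\le L$ and $1\le j\le d_l$, where $d_1=p$ and $1\le d_l\le p$. Let $m$ be the total number of nodes. Fix $0<\eta\le1/(L+1)$ and put $t=\epsilon^{1/5}$. We define $A$ by its left eigenvectors:

- $e_1,\dots,e_p$ have decay rate $1$;
- $e_0$ has rate $1+\eta$;
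- for each $l$, the following vectors have rate $\mu_l=1+(L+2-l)\eta$:
$$e_{(l,1)}+t^2e_0+t(e_1+\dots+e_p),\qquad e_{(l,j)}+t^2e_j\quad(2\le j\le d_l).$$

Put $\theta=2m\sqrt t$, and assume that $\epsilon$ is small enough that
$$m^2\theta/c^2<\eta/4. \tag{9}$$
This implies $\theta<1$ and $mt\le1/4$. The matrix $A$ is triangular. Its diagonal entries lie in $[-2,-1]$, and its other entries have modulus at most $t$. Its stiffness is therefore at most $3$.

*Counting modes.* Let $Y_l$ have the eigenvectors of rate $\mu_l$ as columns, and let $u_j$ denote the standard basis of $\mathbb R^{d_l}$. The nonzero rows of $Y_l$ are:

- $t^2u_1$ for the decoy;
- $tu_1+t^2u_j$ for a hub $2\le j\le d_l$, and $tu_1$ for any other hub;
- $u_j$ for the sink $(l,j)$.

We need the singular values of $P_SY_l$ for four kinds of sets.

1. If $S$ contains no hub, all its rows are multiples of basis vectors. Every nonzero singular value is at least $t^2$.
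2. A single hub gives one nonzero singular value, which is at least $t$.
3. Suppose $S$ consists of the decoy, one hub, and sinks with $j\ge2$, of which $s$ lie in group $l$. The decoy and sink rows give $1+s$ singular values of at least $t^2$. The decoy row is within $t^3$ of $t$ times the hub row, so all other singular values are at most $t^3$.
4. For the set $H$ of all hubs, rows $1,\dots,d_l$ form a matrix whose inverse has entries of modulus at most $t^{-2}$. All $d_l$ singular values are at least $t^2/m$.

The singular values of $Y_l$ lie in $[1,2]$, so orthonormalization multiplies those above by factors in $[\frac12,1]$. For the eigenspaces of the decoy and of the hubs, the singular values are $0$ or $1$. Lemma 3 thus applies to all four kinds of sets, with error below $\eta/4$.

In particular, $F(H)\ge m-1$. For single nodes, $F$ equals $1+\eta+\sum_l\mu_l$ at the decoy, $1+\sum_l\mu_l$ at a hub, and $\mu_l$ at a sink of group $l$. The greedy algorithm therefore starts with the decoy.

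Now suppose it has chosen the decoy and some of the sinks $(1,2),\dots,(1,p)$. Another of these sinks increases $F$ by $\mu_1$. A hub increases $F$ by $1$, by case 3. Any other sink increases it by at most $\mu_1-\eta$. So the first $p$ greedy choices are the decoy and these $p-1$ sinks, and their value of $F$ is at most $\mu_1(L+p)$.

*Part (a).* Take $p=k$, $L=\lceil(n-k-1)/k\rceil$ and $\sum_ld_l=n-k-1$, so that $m=n$. Let $\epsilon\to0$ and then $\eta\to0$. The infimum is at most
$$\frac{L+k}{n-1}<\frac{n/k+k}{n-1}=\beta_{n,k}+\frac2{n-1}.$$

*Part (b).* Take $p=d_1=\dots=d_L=L$ and $\eta=1/(L+1)$. The $L+2$ rates are then equally spaced in $[1,2]$. By the formula for the inverse of a Cauchy matrix, the diagonal entry of $C^{-1}$ at the rate $\mu$ is
$$2\mu\prod_{\mu'\ne\mu}\Big(\frac{\mu+\mu'}{\mu-\mu'}\Big)^2\le4(8e)^{2(L+1)}.$$
Hence $1/c\le e^{O(L)}$, and (9) holds whenever $L\le c_0\log(1/\epsilon)$, for an absolute $c_0>0$. Set
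$$L=\big\lfloor\min\{k,\ n/(4k),\ c_0\log(1/\epsilon)\}\big\rfloor .$$
If $L<2$, the claimed upper bound is trivial. Otherwise take $q=\lceil k/L\rceil$ disjoint copies of the network. They use at most $4kL\le n$ nodes. Make the remaining nodes isolated, with rate $1$.

The function $f$ is additive over components, and an isolated node contributes less than $1$ to $\epsilon f/2$. Since $k\le qL$, at every step some copy has received fewer than $L$ actuators and offers an increase in $F$ of at least $\mu_1$. By the comparisons above, the greedy algorithm selects only decoys and sinks $(1,j)$ with $j\ge2$. Therefore
$$\frac\epsilon2f(S_{greedy})\le q(4L+1)\le10k .$$
Choosing all hubs in $\lfloor k/L\rfloor$ copies gives $\frac\epsilon2f^*\ge\lfloor k/L\rfloor L^2\ge kL/2$. The ratio is at most $20/L$, which proves (b). ∎

### E. Vanishing regularization

The networks in Proposition 4 are tuned to $\epsilon$. For a fixed network, the classical guarantee returns in the limit. Let $\mathcal R_S$ be the subspace reachable from $S$.

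**Proposition 5.** For fixed stable $A$, as $\epsilon\to0$, $\epsilon f(S)$ tends to $-2\operatorname{tr}(A|_{\mathcal R_S})$. This function is nondecreasing and submodular. Consequently,
$$\liminf_{\epsilon\to0}\ f(S_{greedy})/f^*\ge1-1/e.$$

*Proof.* For $i\in S$, the vector $e_i$ lies in $\mathcal R_S$, the range of $W_S$. Bounding $W_V$ above and below by multiples of $I$ shows that $h_i(S)\to e_i^TW_S^+e_i$. The limit follows from (2) and Lemma 1 applied on $\mathcal R_S$.

On $A$-invariant subspaces, $\varphi(U)=-2\operatorname{tr}(A|_U)$ is nondecreasing by stability. It satisfies $\varphi(U+U')+\varphi(U\cap U')=\varphi(U)+\varphi(U')$. Submodularity follows because $\mathcal R_{S\cup S'}=\mathcal R_S+\mathcal R_{S'}$ and $\mathcal R_{S\cap S'}\subseteq\mathcal R_S\cap\mathcal R_{S'}$.

There are finitely many sequences of choices. Any sequence that is greedy for arbitrarily small $\epsilon$ is also greedy for the limit function. Greedy selection attains a fraction $1-1/e$ of the optimum for normalized nondecreasing submodular functions [3], which gives the last claim. ∎

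## IV. Case Studies

*A two-node cascade.* Let $A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix}$ and write $P_S+\epsilon I=\operatorname{diag}(z_1,z_2)$. Solving (1) gives
$$h_1=\frac{4(z_1+2z_2)}{z_1(z_1+4z_2)},\qquad h_2=\frac8{z_1+4z_2}.$$
Thus $z_1h_1+z_2h_2=4=-2\operatorname{tr}A$, in agreement with Lemma 1. The minimum in (4) is attained at node 2, and
$$\alpha=\frac{1+2\epsilon}{(1+\epsilon)(1+5\epsilon)}.$$

*The random networks of [1].* For $n=50$ and $k=10$, the greedy algorithm attains at least $13/49$ of the optimal reduction, for any stable weights and any $\epsilon$. The construction in Proposition 4(a) shows that no guarantee above $14/49$ holds for all networks of this size. For $n=16$ and $k=4$, the two numbers are $6/15$ and $7/15$. The average above $90\%$ observed in [1] therefore reflects the instances sampled there.

The largest sampled curvatures reported in [1] for the two random graph models are $0.72$ and $0.66$. Formula (4) can replace such estimates, and it shows that the true curvature tends to one with $\epsilon\to0$. Indeed, if node $i$ has an incoming edge, the network is controllable from $V\setminus i$, so $h_i(V\setminus i)$ stays bounded. Meanwhile $h_i(i)\ge h_i(V)$ stays bounded away from zero. Hence $1-\alpha=O(\epsilon)$ for every nondiagonal $A$.

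## V. Conclusions

With node actuators and regularization inside the Lyapunov equation, a trace identity forces diminishing returns at both ends of the subset lattice. This determines the curvature exactly and yields sharp greedy guarantees, although the submodularity ratio remains hard to approximate.

The guarantees concern the reduction in energy, as in [1], and do not bound the ratio of the remaining energies. The hardness proof uses numbers of polynomial bit length and does not establish strong NP-hardness. The difficult networks of Proposition 4 have nodes of growing degree, and we do not know whether the greedy algorithm does better when both degree and stiffness are bounded.
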